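# Bound radius and excess energy of the equilibria of the two-dimensional Dyson gas in terms of their Morse index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ equal charges in the plane with logarithmic repulsion and isotropic quadratic confinement, in units where the background density is $1/\pi$. We prove that every equilibrium configuration is controlled by its Morse index $k$, the number of its unstable directions. It fills the disk of radius $\sqrt N$ uniformly, edge included, at all scales larger than $C\sqrt{1+k}$. Its particles are at least $1/(C\sqrt{1+k})$ apart, and its energy exceeds that of the ground state by at most $C(N+k^2)$. The constant $C$ is absolute and the exponents of $k$ cannot be lowered. For $k=0$ this shows that the bound radius tested numerically by Salazar and Téllez holds for all metastable states, up to an additive constant. It also follows that the configurations with excess energy at most $CN$ carry the homotopy groups of the configuration space in all degrees below $\sqrt N$.

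Key words: Coulomb gas, one-component plasma, Wigner crystal, Morse index, point vortices

## 1. Introduction

The Dyson gas is the two-dimensional one-component plasma on the soft disk: $N$ charges $Q$ in the parabolic potential of a uniform background, with no wall. For background density $\rho_b=1/\pi$, its potential energy in units of $Q^2$ is, up to a constant,

$$E(z_1,\dots,z_N)=\frac12\sum_{i=1}^N|z_i|^2-\sum_{i<j}\log|z_i-z_j|. \tag{1}$$

Salazar and Téllez [1] computed the mean energy of this system at finite $N$ for odd values of $\Gamma/2$, where $\Gamma=Q^2/k_BT$, and followed the formation of small crystals as $\Gamma$ grows. From the mean square radius and a flat disk approximation they proposed that the crystal occupies a disk of radius $\sqrt{N-1}$. They tested this *bound radius* on Metropolis runs at $\Gamma=1000$ started from random positions.

Such a run need not end near the ground state. It may end near any local minimum of $E$, and the passages between minima go through saddle points. One is therefore led to ask about all the *equilibria*, the configurations of distinct points with

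$$\bar z_i=\sum_{j\ne i}\frac1{z_i-z_j},\qquad i=1,\dots,N. \tag{2}$$

Some equilibria look nothing like a disk. Regular polygons of suitable radius solve (2), and so do the zeros of the Hermite polynomial $H_N$ [2]. The purpose of this article is to show that such departures are limited, quantitatively, by the number of unstable directions.

The ground state is well studied. Its particles lie in the disk of radius $\sqrt N$ and are separated [3], and they are equidistributed at the microscopic scale [4]. Away from the edge, the error in the number of particles in a square is at most of the order of its perimeter [3, 5]. Up to the edge, Marceca and Romero [7], improving on [6], obtained the perimeter times a factor $\sqrt{\log|\Omega|}\,\log\log|\Omega|$ for a large region $\Omega$. These results cover general confining potentials, but they use global minimality or the Gibbs measure.

The solutions of (2) are also the rigidly rotating configurations of identical point vortices [8], which are used to model rotating superfluids [9]. Roberts [10] identified the Morse index with the number of exponentially growing modes of the vortex motion. Chen, Kolokolnikov and Zhirov [11] argued from a continuum limit that the uniform disk is the only stable pattern for large $N$, and there are symmetry theorems for rotating vortex patches [12]. I know of no earlier bound on the shape or the energy of an equilibrium in terms of its index.

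The results are stated in Section 2. Section 3 turns the index into a bound on overcrowding, and Section 4 contains local estimates for the electric field. Section 5 determines the bound radius. Section 6 treats separation and particle numbers, and Section 7 the energy.

## 2. Summary of results

Throughout, $X=\{z_1,\dots,z_N\}$ is an equilibrium with $N\ge2$, and $k$ is the number of negative eigenvalues of the Hessian of $E$ at $X$. The Hessian may be degenerate. Every local minimum has $k=0$. We write

$$\ell=\sqrt{1+k},\qquad a=\sqrt N,\qquad D=\{|z|\le a\},\qquad \mu=\sum_i\delta_{z_i},\qquad d\sigma=\tfrac1\pi\mathbf 1_D\,dA .$$

The letters $C,c$ denote positive absolute constants, which may change from line to line. The open disk of centre $w$ and radius $r$ is $B(w,r)$, and $\partial,\bar\partial$ are the Wirtinger derivatives.

**Theorem 1.** *Every equilibrium of (1) has the following properties.*

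*(a) $\big|\max_i|z_i|-\sqrt N\big|\le C\ell$, and every point of $D$ is within $C\ell$ of a particle.*

*(b) $|z_i-z_j|\ge c/\ell$ for $i\neq j$.*

*(c) For every $f\in C^2_c(\mathbb C)$,*
$$\Big|\sum_i f(z_i)-\int f\,d\sigma\Big|\le C\ell^2\int|\bar\partial^2f|\,dA .$$

*(d) For every region $\Omega$ bounded by a Jordan curve of length $P$,*
$$|\mu(\Omega)-\sigma(\Omega)|\le C(1+\ell P).$$

The support of $f$ and the region $\Omega$ may have any size and may cross the edge. For the quadratic potential, (d) removes the logarithmic factors of [7] even for the ground state. Read backwards, (a) says that a rotating vortex pattern with a hole of large radius $r$ inside $D$ has at least $cr^2$ unstable modes.

**Theorem 2.** *Let $E_{\min}$ be the minimum of (1). Every equilibrium satisfies*

$$\boxed{\,E(X)-E_{\min}\le C\,(N+k^2)\,} \tag{3}$$

Thus all saddles of index at most $\sqrt N$ have bounded excess energy per particle, although excesses of order $N^2$ occur among the equilibria. This has a topological consequence.

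**Corollary 3.** *Let $j\ge0$ be an integer and $E_1>E_{\min}+C(N+j^2)$, with $C$ as in (3). The inclusion of $\{E<E_1\}$ into the space of $N$ distinct labelled points of the plane is an isomorphism on $\pi_i$ for $i<j$, and is onto for $i=j$.*

In particular, any two local minima are joined by a path along which the excess energy stays of order $N$.

The exponents of $k$ in both theorems cannot be lowered. Indeed, $k<N$ always. The zeros of $H_N$ lie on a line, reach a distance $\sim\sqrt{2N}$ from the origin, and have minimal spacing of order $N^{-1/2}$ [2]. They follow the semicircle law, so their excess energy is of order $N^2$.

## 3. The Hessian and the crowded particles

The second derivative of $E$ in the direction $\xi\in\mathbb C^N$ is $|\xi|^2+\operatorname{Re}\,\xi^TA\xi$, where

$$A_{ij}=-(z_i-z_j)^{-2}\quad(i\ne j),\qquad A_{ii}=\sum_{j\neq i}(z_i-z_j)^{-2}.$$

The matrix $A$ is complex symmetric. By the Takagi factorization, the eigenvalues of the Hessian are $1\pm s_j$, where the $s_j$ are the singular values of $A$. Hence

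$$A=A_0+A_1,\qquad \|A_0\|\le1,\qquad \operatorname{rank}A_1=k. \tag{4}$$

Since $A$ annihilates constant vectors, $k<N$.

Tile the plane by half-open squares of side $\varepsilon=1/150$. Call a square *crowded* if it contains at least 12 particles, and let $Y$ be the set of particles in crowded squares.

**Lemma 1.** $|Y|\le Ck$.

*Proof.* Colour the squares with $q^2$ colours, so that the centres of one colour form a translate of $q\varepsilon\mathbb Z^2$. Fix a colour that has crowded squares, and let $c_1,\dots,c_p$ be their centres. These squares contain $n\ge12p$ particles. Put

$$f(z)=\sum_{m=1}^p\frac{\varepsilon^3}{(z-c_m-2\varepsilon)^3}.$$

On the $m$th square, the $m$th term has modulus at most 1 and derivative of modulus at least $1/(27\varepsilon)$. The other terms contribute $O(q^{-3})$ to $f$ and $O(q^{-4}/\varepsilon)$ to $f'$. So for a large absolute $q$ we have $|f|\le2$ and $|f'|\ge5$ at all $n$ particles.

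Restrict all matrices to these particles, and set $Z=\operatorname{diag}f(z_i)$ and

$$M_{ij}=\Big(\frac{f(z_i)-f(z_j)}{z_i-z_j}\Big)^2\quad (i\neq j),\qquad M_{ii}=f'(z_i)^2 .$$

The double commutator $[Z,[Z,A]]$ has entries $-M_{ij}$ off the diagonal and zero on it. Therefore

$$\operatorname{diag}f'(z_i)^2-[Z,[Z,A_0]]=M+[Z,[Z,A_1]].$$

The left side is invertible, because $\|[Z,[Z,A_0]]\|\le16<25$. The last term on the right has rank at most $3k$.

Let $Q_f$ be the denominator of $f$, of degree $3p$. Then $Q_f(z)Q_f(w)\,(f(z)-f(w))/(z-w)$ is a polynomial of degree less than $3p$ in $z$, so $\operatorname{rank}M\le6p$. It follows that $n\le6p+3k\le n/2+3k$, that is, $n\le6k$. Summing over the colours proves the lemma. ∎

Consequently, for every $z$ and every $s\ge1$,

$$\mu(B(z,s))\le Cs^2+|Y\cap B(z,s)|\le C(s^2+k). \tag{5}$$

The index will be used only through Lemma 1.

## 4. The field and the stress

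Define

$$S(z)=\sum_i\frac1{z-z_i},\qquad F=S-\bar z,\qquad T(z)=\bar z^2-2\sum_i\frac{\bar z-\bar z_i}{z-z_i}.$$

The function $F$ is the complex conjugate of the total force on a test charge. Partial fractions and (2) give $S^2+S'=2\sum_i\bar z_i/(z-z_i)$. Hence

$$\boxed{\,T=F^2+S'\ \text{ off }X,\qquad \bar\partial T=-2F,\qquad \bar\partial F=\pi\mu-1\,} \tag{6}$$

where the last two identities hold in the sense of distributions. The first is Stieltjes' classical computation [2], and the zero temperature form of the loop equation [13]. The function $T$ plays the role of a stress. It is locally bounded, and each particle contributes to it a term of modulus 2.

Fix a smooth radial probability density $\eta$ supported in the unit disk. Put

$$\eta_s=s^{-2}\eta(\cdot/s),\qquad F_s=F*\eta_s,\qquad \rho_s=\pi\mu*\eta_s,\qquad X_s=\{z:\operatorname{dist}(z,X)\le s\}.$$

Then $\bar\partial F_s=\rho_s-1$. By Newton's theorem, $F_s=F$ at distance at least $s$ from $X$.

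Given $w$ and $s$, let $I$ index the $n$ particles in $B(w,3s)$, and let

$$\Phi(z)=S_{\rm far}(z)-\bar z,\qquad S_{\rm far}(z)=\sum_{j\notin I}\frac1{z-z_j}.$$

The field of one smeared charge is at most $C/s$, so

$$|F_s-\Phi|\le Cn/s\quad\text{on }B(w,2s). \tag{7}$$

The next lemma says that a small cluster cannot hold a particle against a strong force. Its proof uses a moment recursion of a kind familiar in random matrix theory.

**Lemma 2.** *If $w\in X$, then $|\Phi(w)|\le 2n/s+\sup_{B(w,s)}|\Phi-\Phi(w)|$.*

*Proof.* Let $\kappa=|\Phi(w)|-\sup_{B(w,s)}|\Phi-\Phi(w)|$, and assume $\kappa>0$. For a suitable unimodular $u$ we have $\operatorname{Re}(u\Phi)\ge\kappa$ on $B(w,s)$. Put

$$x_i=(1-|z_i-w|/s)_+,\qquad m_p=\sum_{i\in I}x_i^p,\qquad m_0=n.$$

By (2), $\Phi(z_i)=-\sum_{j\in I\setminus\{i\}}(z_i-z_j)^{-1}$ for $i\in I$. Since $|x_i-x_j|\le|z_i-z_j|/s$, we obtain for $p\ge1$

$$\kappa\, m_p\le\Big|\sum_{i\in I}x_i^p\,\Phi(z_i)\Big|=\frac12\Big|\sum_{\substack{i,j\in I\\ i\ne j}}\frac{x_i^p-x_j^p}{z_i-z_j}\Big|\le\frac1{2s}\sum_{b=0}^{p-1}m_b\,m_{p-1-b}.$$

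This is the recursion of the Catalan numbers, which are at most $4^p$. Hence $m_p\le n\,(2n/\kappa s)^p$. The particle at $w$ gives $m_p\ge1$ for all $p$, so $\kappa\le2n/s$. ∎

We also need a standard gradient estimate. Let $s\le K$, and suppose that on $B(z,K)$ we have $\bar\partial f=\rho-1$, $|f|\le\Lambda K$, $|\rho|\le\Lambda$ and $|\nabla\rho|\le\Lambda/s$. Then

$$|\nabla f(z)|\le C_\Lambda\log(2K/s). \tag{8}$$

To see this, subtract from $f$ the Cauchy transform of $(\rho-1)\mathbf 1_{B(z,K)}$. This transform is $O(K)$. Its $\partial$-derivative at $z$ is a principal value integral, to which $B(z,s)$ contributes $O(1)$ and the rest $O(\log(K/s))$. The remainder is holomorphic and $O(K)$, so Cauchy's estimate applies to it.

**Lemma 3.** *Let $1\le s\le K$ and $L=\log(2K/s)$. Suppose that $\mu(B(z,s))\le\Lambda s^2$ and $|F_s(z)|\le\Lambda K$ for all $z\in B(w,6K)$. Then, with constants depending only on $\Lambda$:*

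*(i) $|\nabla F_s|\le CL$ on $B(w,3K)$;*

*(ii) $|F_s(w)|\le CsL$ if $w\in X_s$;*

*(iii) $|T(w)|\le CK^2$ if $w\notin X$.*

*Proof.* Part (i) is (8). For (ii), apply Lemma 2 at a particle within distance $s$ of $w$. There $n\le Cs^2$, and the oscillation of $\Phi$ is at most $CsL$ by (7) and (i). Use (7) and (i) once more to return to $F_s(w)$.

For (iii), again $n\le Cs^2$. By (7), the holomorphic function $S_{\rm far}-\bar w$ is $O(K)$ on $B(w,2s)$. So $|S_{\rm far}'|\le CK/s\le CK^2$ on $B(w,s)$. On this disk, (6) gives

$$|T(z)|^{1/2}\le CK+2\sum_{i\in I}|z-z_i|^{-1}.$$

The mean of $|T|^{1/2}$ over $B(w,s)$ is therefore at most $CK$.

Next consider the holomorphic function $H(z)=\bar w^2-2\sum_{j\notin I}(\bar w-\bar z_j)/(z-z_j)$. It satisfies

$$T-H=(\bar z-\bar w)^2-2(\bar z-\bar w)(S_{\rm far}-\bar w)-2\sum_{i\in I}\frac{\bar z-\bar z_i}{z-z_i}=O(sK)\quad\text{on }B(w,s).$$

Since $|H|^{1/2}$ is subharmonic, $|H(w)|\le CK^2$, and (iii) follows. ∎

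Conversely, a bound on $T$ controls the unsmeared field and the spacing.

**Lemma 4.** *Let $\lambda\ge1$ and $|T|\le\lambda^2$ on $B(w,1/\lambda)\setminus X$. If $w\in X$, there is no other particle in $B(w,1/(5\lambda))$. If $w\notin X$, then $|F(w)|\le20\lambda+2/\operatorname{dist}(w,X)$.*

*Proof.* The function $V=1/F$ is smooth near the particles and vanishes exactly there. By (6),

$$\partial V=1-TV^2,\qquad \bar\partial V=V^2 .$$

So $|\partial V-1|+|\bar\partial V|\le1/2$ wherever $|V|\le1/(2\lambda)$.

We may assume $|V(w)|\le1/(20\lambda)$. By continuity along rays, $|V|<1/(2\lambda)$ on $B(w,1/(5\lambda))$. Thus $z\mapsto z-V(z)$ is $\frac12$-Lipschitz on that disk, and $V$ is injective there. This proves the first claim.

The same map is a contraction of the closed disk of centre $w$ and radius $2|V(w)|$. Its fixed point is a particle, which proves the second claim. ∎

## 5. The bound radius

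We smear at the scale $\ell$. By (5), the counting hypothesis of Lemma 3 then holds everywhere. Put

$$R=\max_i|z_i|+\ell,\qquad K=\ell+\max_{|z|\le R}|F_\ell|,\qquad L=\log(2K/\ell).$$

We will show that $K\le C\ell L^2$, which forces $K\le C\ell$.

**First bounds.** The function $h(z)=zS(z)-N$ is holomorphic off $X$, vanishes at infinity, and satisfies

$$zF(z)=h(z)+N-|z|^2. \tag{9}$$

Averaging over $|z|=R$ gives $|N-R^2|\le RK$. Hence $|h|\le2RK$ on that circle, and so also outside it. Therefore

$$|F_\ell(z)|\le3K+2(|z|-R)_+\quad\text{for all }z. \tag{10}$$

Lemma 3 now yields

$$|\nabla F_\ell|\le CL\ \text{ for }|z|\le R+2\ell,\qquad |F_\ell|\le C\ell L\ \text{ on }X_\ell,\qquad |T|\le CK^2\ \text{ for }|z|\le R. \tag{11}$$

**The tangential field.** By (9), $\operatorname{Im}(zF)=\operatorname{Im}h$. This function is harmonic off $X$ and vanishes at infinity. By (11) and the maximum principle, $|\operatorname{Im}h|\le CR\ell L$ outside $X_\ell$. The gradient estimate for harmonic functions and the Schwarz formula give

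$$|h'(w)|\le\frac{CR\ell L}{|w|-R}\quad(|w|>R),\qquad |h(w)|\le CR\ell L\quad(|w|\ge2R). \tag{12}$$

Integrating (12) from $|w|=2R$ down to the edge would lose a factor $\log N$. The following identity lets us start much closer to the edge.

**The stress balance.** Let $g$ be holomorphic near the closure of $B_R=B(0,R)$. The Cauchy–Pompeiu formula gives

$$\int_{B_R}\frac{\overline{g'(z)}}{z-z_i}\,dA=-\pi\,\overline{\big(g(z_i)-g(0)\big)},$$

and angular integration gives $\int_{B_R}\overline{g'}\,\bar z\,dA=0$. Using $F=-\frac12\bar\partial T$ and Green's formula, we find

$$\pi\sum_i\overline{\big(g(z_i)-g(0)\big)}=-\int_{B_R}\overline{g'}F\,dA=\frac1{4i}\oint_{|z|=R}\overline{g'}\,T\,dz-\frac12\int_{B_R}\overline{g''}\,T\,dA .$$

Take $g(z)=1/(w-z)$ with $|w|>R$. Both $\oint|g'||dz|$ and $\int|g''|\,dA$ are at most $C/(|w|-R)$. By (11),

$$\Big|S(w)-\frac Nw\Big|=\frac{|h(w)|}{|w|}\le\frac{CK^2}{|w|-R}. \tag{13}$$

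**Closing the estimate.** Let $t=\min(R,K^2/\ell)$, so that $t\ge\ell$. On the circle $|w|=R+t$ we have $|h|\le CR\ell L$. This follows from (12) if $t=R$, and from (13) otherwise. Integrate (12) radially down to the circle of radius $R_1=R+\ell$. Since $\log(t/\ell)\le2L$, we get

$$|h|\le CR\ell L^2\quad\text{on }|w|=R_1 .$$

One point of this circle is at distance $2\ell$ from an outermost particle, and there $|F|\le C\ell L$ by (11). Evaluating (9) at that point gives

$$|N-R_1^2|\le CR\ell L^2. \tag{14}$$

By (9) again, $|F|\le C\ell L^2$ on the whole circle. The field $F$ is harmonic in $B(0,R_1)\setminus X_\ell$, so (11) and the maximum principle give $K\le C\ell L^2$. Hence $K\le C\ell$ and $L\le C$. Now (14) gives

$$\boxed{\,\big|\max_i|z_i|-\sqrt N\big|\le C\ell\,} \tag{15}$$

## 6. Separation and particle numbers

The field of the uniform disk $\sigma$, including the confining force, is

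$$F_0=0\ \text{ on }D,\qquad F_0=N/z-\bar z\ \text{ outside }D.$$

It is Lipschitz and satisfies $\bar\partial F_0=\pi\sigma-1$ and $\bar\partial(F_0^2)=-2F_0$. We claim that

$$\boxed{\,|T-F_0^2|\le C\ell^2\quad\text{on }\mathbb C\setminus X\,} \tag{16}$$

Let $R_2=\max(R,a)+2\ell$. For $|z|\le R_2$, both $T$ and $F_0^2$ are $O(\ell^2)$, by (10), (15) and Lemma 3(iii). For $|z|>R_2$, put $G=F-F_0=S-N/z$. Then

$$T-F_0^2=2F_0G+G^2+G'-N/z^2 .$$

Here $|F_0|\le C(|z|-R)$, while (13) gives $|G|\le C\ell^2/(|z|-R)$ and, by Cauchy's estimate, $|G'|\le C$. This proves (16).

By (6), $\bar\partial^2(T-F_0^2)=-2\pi(\mu-\sigma)$. Integrating against $f$ and using (16) proves Theorem 1(c). Lemma 4 with $\lambda=C\ell$ proves Theorem 1(b). Together with (13), it also gives

$$|F-F_0|\le C\ell+2/\operatorname{dist}(z,X)\quad\text{everywhere off }X.$$

By the separation (b), the mean of $1/\operatorname{dist}(\cdot,X)$ over any disk of radius at least $1/\ell$ is at most $C\ell$. Hence

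$$|F_s-F_0|\le C(\ell+s)\quad\text{on }\mathbb C,\qquad s\ge1/\ell. \tag{17}$$

For (d), take $s=1/\ell$. There are $1/s$-Lipschitz functions $f_\pm$ with values in $[0,1]$, equal to $\mathbf 1_\Omega$ outside the $2s$-neighbourhood of $\partial\Omega$, such that $f_-*\eta_s\le\mathbf 1_\Omega\le f_+*\eta_s$. That neighbourhood has area at most $Cs(P+s)$. By (17),

$$\Big|\int f_\pm\,d(\mu*\eta_s-\sigma)\Big|=\frac1\pi\Big|\int(F_s-F_0)\,\bar\partial f_\pm\,dA\Big|\le C\ell(P+s).$$

Also $|\int f_\pm\,d\sigma-\sigma(\Omega)|\le Cs(P+s)$. This proves (d).

Finally, a disk of radius $r\le a$ centred in $D$ has $\sigma$-mass at least $r^2/4$. By (d) it contains a particle once $r\ge C\ell$. If $a<C\ell$, the covering statement in (a) follows from (15). Theorem 1 is proved. ∎

## 7. The excess energy

A field of size $\ell$ throughout the disk would cost an energy $N\ell^2$. To reach (3) we show that large fields are confined, in the mean square sense, to the vicinity of the crowded particles. Put $\tau=1+\log\ell$.

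### 7.1 Spreading the crowded charges

Let $d_n(z)$ be the distance from $z$ to its $n$th nearest point of $Y$. Define

$$b(z)=\max_{1\le n\le|Y|}\Big(\sqrt n-\tfrac14d_n(z)\Big),\qquad \mathcal U=\{b>0\},$$

with $\mathcal U=\emptyset$ if $Y$ is empty. The function $b$ is $\frac14$-Lipschitz, and $1\le b\le C\ell$ on $Y$. If $z\in\mathcal U$, then some disk $B(z,4\sqrt n)$ contains at least $n$ points of $Y$. The Vitali covering lemma gives

$$|\mathcal U|\le Ck. \tag{18}$$

Put $b_i=b(z_i)$ for $z_i\in Y$ and $b_i=1$ otherwise. Let $\hat\mu=\sum_i\eta_{b_i}(\cdot-z_i)$ and $\hat\rho=\pi\hat\mu$. Let $\hat F$ be the corresponding field, obtained from $F$ by smearing each charge in this way.

If $y\in Y$ and $|z-y|<b(y)$, then $\frac34b(y)\le b(z)\le\frac54b(y)$. By the definition of $b(z)$, there are at most $Cb(z)^2$ such $y$. Therefore

$$\hat\rho+|\nabla\hat\rho|\le C .$$

Only particles within $C\ell$ of $z$ contribute to $\hat F(z)-F_\ell(z)$. Their total contribution is $O(\ell)$, because both smeared densities are bounded. By (17) and (8),

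$$|\hat F-F_0|\le C\ell\ \text{ on }\mathbb C,\qquad |\nabla\hat F|\le C\tau\ \text{ for }|z|\le a+C\ell. \tag{19}$$

In the second bound the constant in the radius may be any fixed number.

If $z\notin\mathcal U$, then $|z-y|\ge4b(y)$ for all $y\in Y$. Suppose also that $z\in\operatorname{supp}\hat\rho$. Then $z$ is within distance 1 of a particle $w\notin Y$. No point of $Y$ lies in $B(w,3)$, and no smeared charge of $Y$ meets $B(w,1)$. Thus, for $s=1$, we have $n\le C$ and $\hat F=\Phi+O(1)$ on $B(w,1)$. Lemma 2 and (19) give

$$|\hat F|\le C\tau\quad\text{on }\operatorname{supp}\hat\rho\setminus\mathcal U. \tag{20}$$

### 7.2 The bulk

Let $C_1$ be a large absolute constant, and put

$$r_\pm=a\pm C_1\ell,\qquad s(w)=\big(1+|Y\cap B(w,C_1\ell)|\big)^{1/2}.$$

We take $C_1$ large enough that $\operatorname{supp}\hat\rho\subset B(0,r_+)$.

**Lemma 5.** *If $|w|\le r_-$, then $|\hat F(w)|\le Cs(w)$, and $|T|\le Cs(w)^2$ on $B(w,1)\setminus X$.*

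*Proof.* Write $s=s(w)$. By Lemma 1 and (17), there is a constant $C_0$ independent of $C_1$ such that $s\le C_0\ell$ and $|F_s|\le C_0\ell$ on $D$. By (5), $\mu(B(z,s))\le Cs^2$ for $z\in B(w,C_1\ell-s)$.

Suppose that $|F_s|\le K$ on $B(w,t)$, where $K\ge s$ and $t\le C_1\ell-s$. By Lemma 3(ii),

$$|F_s|\le K':=Cs\log(2K/s)\quad\text{on }X_s\cap B(w,t-6K).$$

We may take $C\geq2$ here, so that $K'\ge s$.

We extend this bound off $X_s$ by the nondegeneracy argument of the obstacle problem [14]. Outside $X_s$ we have $\partial\bar\partial|F_s|^2=|S'|^2+1$. So for $z_0\in B(w,t-8K)\setminus X_s$, the function $|F_s|^2-|z-z_0|^2$ is subharmonic in $B(z_0,2K)\setminus X_s$. It is negative on the outer circle and at most $K'^2$ on the rest of the boundary. Hence $|F_s|\le K'$ on all of $B(w,t-8K)$.

Start from $K=C_0\ell$ and repeat as long as $K'\le K/2$. The radius decreases by at most $16C_0\ell$ in total, and the process stops with $K\le Cs$. If $C_1\ge24C_0$, we conclude that $|F_s|\le Cs$ on $B(w,7s)$. Lemma 3(iii) then gives the bound on $T$.

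It remains to compare $\hat F$ with $F_s$. Let $y\in Y$ satisfy $|y-w|<\max(b(y),s)$. The $n$ points that realize the maximum defining $b(y)$ lie within $4\sqrt n\le C\ell$ of $y$. For large $C_1$ they lie in $B(w,C_1\ell)$, so $b(y)\le\sqrt n\le s$. Therefore $\hat F(w)-F_s(w)$ is the field of a bounded density supported within $2s$ of $w$. It is $O(s)$. ∎

From now on $C_1$ is fixed. By Lemma 1,

$$\int_{|w|\le r_-}|\hat F|^2dA\le C(N+k\ell^2). \tag{21}$$

### 7.3 The edge

Assume here that $C_1\ell\le a/4$. We prove that

$$\int_{r_-<|z|<r_+}|\hat F-F_0|^2dA\le C(a\ell\tau^6+k\ell^2). \tag{22}$$

Write $z\hat F/a=\chi+i\psi$ with $\chi,\psi$ real, and $z=re^{i\theta}$. Since $\bar\partial(z\hat F)=z(\hat\rho-1)$,

$$\Delta\psi=-\frac2a\,\partial_\theta\hat\rho,\qquad \partial_r\chi=\frac{2r}a(\hat\rho-1)+\frac1r\,\partial_\theta\psi. \tag{23}$$

**The tangential part.** By (20), $|\psi|\le\tau_1:=C\tau$ on $\operatorname{supp}\hat\rho\setminus\mathcal U$. Write $\psi=\psi_1+\psi_2$, where

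$$\psi_2=\operatorname{sign}(\psi)\,(|\psi|-\tau_1)_+,\qquad |\psi_1|\le\tau_1 .$$

The function $\psi_2$ has compact support, because $\psi$ vanishes at infinity. Testing (23) with it gives

$$\int|\nabla\psi_2|^2=-\frac2a\int\hat\rho\,\partial_\theta\psi_2\le C\int_{\mathcal U}|\nabla\psi_2| .$$

By (18), $\|\nabla\psi_2\|_2^2\le Ck$.

Let $\psi_3$ be the finite energy solution of $\Delta\psi_3=-\frac2a\partial_\theta(\hat\rho\mathbf 1_{\mathcal U})$. The right side is the divergence of a bounded vector field supported in $\mathcal U$, so also $\|\nabla\psi_3\|_2^2\le Ck$. With $\mathcal M$ the Hardy–Littlewood maximal operator, define

$$g=C\big(\mathbf 1_{\mathcal U}+|\nabla\psi_2|+|\nabla\psi_3|+\mathcal M|\nabla(\psi_2-\psi_3)|\big).$$

Then $\|g\|_2^2\le Ck$.

**A differential inequality for the radial part.** Let $t_0=C_2\tau^2$ with $C_2$ large. Consider a point $z$ of the annulus where $|\chi(z)|\ge t_0$, and put $d=c|\chi(z)|/\tau$.

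By (19), $|\hat F|\ge|\chi(z)|/2$ on $B(z,d)$. By (20), $\hat\rho=\hat\rho\mathbf 1_{\mathcal U}$ on this disk, so $\psi-\psi_3$ is harmonic there. Its gradient at $z$ is the mean of $\nabla\psi_1+\nabla(\psi_2-\psi_3)$ over the disk. By the divergence theorem, the mean of $\nabla\psi_1$ has modulus at most $2\tau_1/d$. Inserting this in (23), we obtain

$$\Big|\partial_r\chi+\frac{2r}a\Big|\le\frac{C\tau^2}{|\chi|}+g\qquad\text{a.e. where }|\chi|\ge t_0. \tag{24}$$

Since $2r/a\ge3/2$ and $C_2$ is large, $\partial_r\chi\le-1+g$ almost everywhere on that set.

**Integration along a ray.** For almost every $\theta$, put

$$\gamma=\int_{r_-}^{r_+}g\,dr,\qquad \omega=\tau^3+\gamma+s(r_-e^{i\theta}).$$

By Lemma 5, $|\chi|+|\psi|\le C\omega$ at $r=r_-$. Integrating $\nabla\psi_2$ gives $|\psi|\le C\omega$ on the whole segment $[r_-,r_+]$.

On an interval where $|\chi|\ge t_0$, the function $\chi$ can increase by at most $\gamma$. In particular, $\chi\le C\omega$ on the whole segment. Let $r_0$ be the largest $r$ in the segment with $\chi(r)\ge-t_0$, or $r_0=r_-$ if there is none. Every excursion below $-t_0$ before $r_0$ returns to $-t_0$, so its depth is at most $\gamma$. Hence $|\chi|\le C\omega$ on $[r_-,r_0]$.

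For $r>r_0$ we have $|\chi(r)|\ge\max(t_0,\,r-r_0-\gamma)$. It follows that

$$\int_{r_0}^{r_+}\frac{\tau^2}{|\chi|}\,dr\le C(\gamma+\tau^3).$$

Integrating (24) now gives

$$\chi(r)=-\frac{(r^2-r_0^2)_+}a+O(\omega)\quad\text{on }[r_-,r_+].$$

For the uniform disk, $zF_0/a=\chi_0:=-(r^2-N)_+/a$. Evaluation at $r_+$ bounds $|r_0^2-N|/a$ by $C\omega+|(\chi-\chi_0)(r_+)|$. Hence

$$|\chi-\chi_0|\le C\omega+|(\chi-\chi_0)(r_+)|\quad\text{on }[r_-,r_+].$$

Outside the circle $|z|=r_+$, the function $\chi-\chi_0+i\psi$ equals $h/a$. It is holomorphic and vanishes at infinity, so its real and imaginary parts have the same $L^2$ norm on that circle. The left side of (22) is therefore at most $C\ell\int_0^{2\pi}\omega^2\,a\,d\theta$.

Finally, the Cauchy–Schwarz inequality and Lemma 1 give

$$\int\gamma^2a\,d\theta\le C\ell\|g\|_2^2\le C\ell k,\qquad \int s(r_-e^{i\theta})^2a\,d\theta\le C(a+\ell k).$$

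This proves (22).

### 7.4 Proof of Theorem 2

We use the smearing argument of [15] and the splitting of the energy from [16]. For a smooth compactly supported density $\nu\ge0$ of mass $N$, with field $F_\nu$, put

$$\mathcal E(\nu)=\frac12\int|z|^2d\nu-\frac12\iint\log|z-w|\,d\nu(z)\,d\nu(w).$$

Expanding around $\sigma$ gives

$$\mathcal E(\nu)=\mathcal E(\sigma)+\int\zeta\,d\nu+\frac1{4\pi}\int|F_\nu-F_0|^2dA .$$

Here $\zeta=0$ on $D$ and $\zeta=\frac12(|z|^2-N)-N\log(|z|/a)$ outside, so $0\le\zeta\le|F_0|^2$.

Smearing each charge of a ground state at radius 1 does not increase the pair interactions, and it changes the other terms by $O(N)$. Thus

$$E_{\min}\ge\mathcal E(\sigma)-CN .$$

In the other direction, disjoint smeared charges interact like points. Overlapping ones have interaction at least $-\log(2b_i+2b_j)$. Therefore

$$E(X)\le\mathcal E(\hat\mu)+\frac12\sum_i\log(2b_i)+\sum_{i<j}\log_+\frac{4\max(b_i,b_j)}{|z_i-z_j|}. \tag{25}$$

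The single sum is at most $C(N+k\tau)$.

**The continuous term.** The field $\hat F-F_0$ comes from a potential that is harmonic and bounded for $|z|>r_+$. By inversion in the circle and Dirichlet's principle, its squared $L^2$ norm outside that circle is at most its squared norm inside.

If $C_1\ell>a/4$, then (15) and (19) give $\mathcal E(\hat\mu)-\mathcal E(\sigma)\le C\ell^4$ at once. Otherwise we use (21) and (22), together with

$$\int\zeta\,d\hat\mu\le C\int_{a<|z|<r_+}\big(|\hat F-F_0|^2+\hat\rho|\hat F|^2\big)\,dA .$$

The last term contributes at most $C(a\ell\tau^2+k\ell^2)$, by (18), (19) and (20). Since $a\ell\tau^6\le Ca\ell^2\le C(N+\ell^4)$, in both cases

$$\mathcal E(\hat\mu)-\mathcal E(\sigma)\le C(N+\ell^4).$$

**The close pairs.** By Theorem 1(d), $\mu(B(z_i,t))\le C(1+\ell t)$ for $t\le C\ell$. With the separation (b), this bounds the sum over $j$ in (25), for fixed $i$, by

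$$\int_{c/\ell}^{C\ell}C(1+\ell t)\,\frac{dt}t\le C\ell^2 .$$

So the pairs with a member in $Y$ contribute at most $Ck\ell^2$.

A particle $z_i\notin Y$ has a bounded number of neighbours outside $Y$ within distance 4. If $|z_i|\le r_-$, Lemmas 4 and 5 place them at distance at least $c/s(z_i)$. These pairs contribute at most

$$C\sum_{z_i\notin Y}s(z_i)^2\le C(N+k\ell^2).$$

At most $Ca\ell$ particles outside $Y$ have $|z_i|>r_-$, and by (b) each contributes at most $C\tau$.

Adding all the terms gives $E(X)-E_{\min}\le C(N+\ell^4)\le C(N+k^2)$. ∎

### 7.5 Proof of Corollary 3

The function $E$ is proper and bounded below on the configuration space. Its critical set is compact, by (3) and $k<N$.

Let $E_2$ be a regular value with $E_{\min}+C(N+j^2)<E_2<E_1$. Every critical point above $E_2$ has at least $j+1$ negative eigenvalues. Perturb $E$ slightly in $C^2$, on a compact subset of $\{E>E_2\}$, so that all critical points above $E_2$ become nondegenerate. Their indices remain at least $j+1$.

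By Morse theory [17], the configuration space is then obtained, up to homotopy, by attaching cells of dimension at least $j+1$ to $\{E\le E_2\}$. This proves the assertion for $\{E\le E_2\}$. Letting $E_2$ increase to $E_1$ through regular values proves it for $\{E<E_1\}$. ∎

## 8. Concluding remarks

For the Dyson gas, the flat disk picture of [1] describes every equilibrium at all scales above $C\sqrt{1+k}$. In particular, a simulation that ends in a local minimum cannot produce a large hole, a detached cluster or a distorted edge, whatever its initial condition.

Three limitations should be noted. First, for local minima we obtain the radius $\sqrt N+O(1)$. Whether all of them lie within the exact radius $\sqrt{N-1}$ of [1] is not decided here. Second, the optimality of the exponents is shown only by equilibria whose index is comparable to $N$, and the bounds might be improvable for $1\ll k\ll N$. Third, the estimates at the edge use the rotational symmetry of the confinement, and no claim is made for other potentials or about the local lattice order.
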